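# A Linear Optimality Gap Is Nearly the Best Possible in Polynomial Time for Cache Updating in Parallel Relay Networks, Assuming ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source that keeps $N$ files fresh at a user through $K$ parallel relays, using Poisson updates under rate budgets. Kaswan, Bastopcu and Ulukus proposed a policy for this network and bounded its additive gap to the optimal total freshness by $0.5(K-1)$. We show that, under the exponential time hypothesis (ETH), no deterministic polynomial-time algorithm guarantees a gap of $O(K^{1-\alpha})$ for any fixed $\alpha>0$. Even time $K^{o(\log K/(\log\log K)^4)}$ does not suffice. This holds when all files change at the same rate and every relay budget is within one percent of that rate. A gap of $K+3$ is attainable in polynomial time, so under ETH the best polynomial-time exponent of $K$ is exactly one.

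## I. Introduction

A cached file is useful only while it agrees with the version at its source. The binary freshness metric measures the fraction of time for which this is so. It has been used for web crawling [5], cache networks [1], [2], [4] and gossiping [3]. When several relays can carry the same file, the update rates that maximize freshness solve a nonconvex problem, and one has to ask how close to the optimum an efficient algorithm can get.

Our starting points are [1] and [2]. In [2], freshness is derived for one cache and for caches in series, and locally optimal rates are found by alternating maximization. Reference [1] introduces the network of $K$ parallel relays. It pools the relays into one cache, solves the pooled problem, and distributes the resulting rates over the routes. Given an optimal pooled solution, it bounds the loss by $0.5(K-1)$ for any number of files. In its numerical example the loss is $0.0026$ while the bound is $2$, which suggests that a far better guarantee might exist. Freshness in general topologies is computed in [3], and multiple relays with storage limits are treated in [4]. We know of no published lower bound on the gap that efficient algorithms can guarantee in the model of [1].

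Our proof draws on ideas from other areas. Choosing numbers with prescribed power sums is the moments subset sum problem, whose NP-hardness is shown in [6] and strengthened in [7]. Those results concern exact equations, whereas we need real equations that fail by an inverse polynomial margin. Lower bounds under ETH for load balancing with a convex cost appear in [8]. Cutting a formula into about $\sqrt n$ blocks to get a quasi-polynomial lower bound is an idea used in [9]. Our blocks come from harmonious coloring [10].

In this paper, we show under ETH that polynomial time cannot improve the gap of [1] by any fixed power of $K$. It cannot even guarantee a gap of $K\,2^{-\sqrt{\log K}(\log\log K)^3}$. The hardness comes from files that are served by several relays at once. When the source budget is large, the first moments after a file changes reveal the Laplace transform of the square roots of its relay budgets, suitably weighted. A nearly optimal policy must therefore balance many moments of the budgets across the files. We encode a formula of size $n$ in $O(\sqrt n)$ such moments, each needing only $O(\sqrt n\log^2 n)$ bits of precision.

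## II. System Model and Problem Formulation

File $i$ changes at the source at rate $\lambda_i>0$. The source sends it to relay $k$ at rate $c_{ki}$, and relay $k$ sends it to the user at rate $u_{ki}$. All these processes are independent and Poisson. A *policy* is a choice of nonnegative rates with $\sum_{k,i}c_{ki}\le C$ and $\sum_i u_{ki}\le U_k$ for every $k$.

### A. Freshness of a File

A route with rates $(c,u)$ delivers a new version after the sum of two independent exponential times. Let $e^{-H(c,u,t)}$ be the probability that this sum exceeds $t$, with $H=0$ if $cu=0$. For $c>u>0$,

$$H(c,u,t)=ut+\ln\Big(1-\frac uc\Big)-\ln\Big(1-\frac uc e^{-(c-u)t}\Big). \tag{1}$$

By [1, Sec. II], the freshness of file $i$ at the user is

$$F_i=1-\int_0^\infty \lambda_i e^{-\lambda_i t-H_i(t)}\,dt,\qquad H_i(t)=\sum_k H(c_{ki},u_{ki},t). \tag{2}$$

All integrals below are over $[0,\infty)$. We first record three properties of $H$.

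**Lemma 1.** *(a) $H(sc,su,t)=H(c,u,st)$ for $s\ge0$. (b) $H$ is convex in $t$, vanishes at $t=0$, and satisfies $0\le\partial_tH\le u$. (c) $H$ is concave in $c$.*

**Proof:** Part (a) is a change of time scale. For (b), let $c,u>0$ and $\omega=|c-u|/2$. Differentiation gives
$$\partial_tH=\frac{cu}{(c+u)/2+\omega\coth(\omega t)},$$
where $\omega\coth(\omega t)$ means $1/t$ if $\omega=0$. The denominator decreases in $t$ and is at least $c$. For (c), write $e^{-H}=\mathbb E[e^{-c(t-X)^+}]$ with $X$ exponential of rate $u$. This is log-convex in $c$ by Hölder's inequality. ∎

### B. Optimality Gap of an Algorithm

Let $F=\sum_iF_i$, and let $F^*$ be its maximum over all policies. An algorithm is deterministic, reads rational $\lambda_i,U_k,C$, and outputs a rational policy. Its *gap* is the worst-case value of $F^*-F$, as a function of $K$.

ETH asserts that, for some $\beta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\beta n})$. By a *formula* we mean a CNF formula with at most three literals per clause and at most three occurrences per variable. Its *size* $n$ is the number of variables plus the number of clauses. By the sparsification lemma [11] and the occurrence reduction of [12], ETH implies that satisfiability of such formulas cannot be decided in time $2^{o(n)}$. We assume throughout that $n$ is large.

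## III. Construction of the Hard Networks

Fix a formula of size $n$, and let $D=10\lceil\sqrt n\rceil+10$.

### A. From a Formula to Lists

For $0\le r\le D$, we build a list $\mathcal L_r$ of binary vectors whose coordinates are indexed by $\{0,\dots,D\}\setminus\{r\}$. A *solution* is a choice of $z^r\in\mathcal L_r$ for every $r$ such that $z^r_j=z^j_r$ for all $r\ne j$.

**Lemma 2.** *In time $2^{O(D)}$ we can build lists that have a solution if and only if the formula is satisfiable. The list $\mathcal L_0$ consists of the all-ones vector, and $z_0=1$ for every vector $z$ in the other lists.*

**Proof:** The variable–clause incidence graph has $n$ nodes and maximum degree three. Let $\nu=\lceil\sqrt n\rceil$. We color the nodes one at a time with colors $1,\dots,D$. For the next node we forbid:

- the at most $\nu$ colors already used $\nu$ times;
- the at most $9$ colors of nodes within distance two;
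- the at most $9\nu$ colors already joined by an edge to the color of one of its neighbors.

Some color remains. The resulting coloring is proper, and any two colors are joined by at most one edge.

For $r,j\ge1$, read coordinate $j$ of a vector for color $r$ as a truth value on the edge joining colors $r$ and $j$, if there is one. Let $\mathcal L_r$ consist of the vectors with $z_0=1$ in which each variable of color $r$ has equal values on its edges, and each clause of color $r$ is satisfied by the values on its edges. A solution gives a consistent satisfying assignment. Conversely, a satisfying assignment gives a solution once the unused coordinates are set to zero. ∎

### B. From Lists to Moments

Next, we express the roughly $D^2/2$ equations $z^r_j=z^j_r$ through $4D$ moment equations. We need integers $a_0,\dots,a_D$ whose differences can be told apart by their prime factors.

**Lemma 3.** *In time $2^{O(\log^2D)}$ we can find integers $D^3\le q\le e^{12\ln^2D}$ and $q^8\le L\le2q^8$ with the following property. Put $a_r=r(q+r)$ for $0\le r\le D$, and*
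$$P_{rj}(x)=(L+x)^3(L-x)^2\prod_{\ell\in\{0,\dots,D\}\setminus\{r,j\}}(x-a_\ell).$$
*For all distinct $r,j\le D$, some prime $p>D^3$ divides $a_r-a_j$ and does not divide $P_{rj}(a_r)$.*

**Proof:** Uniformly for $x\ge y\ge2$, the number of integers up to $x$ with no prime factor above $y$ is $O(xe^{-\ln x/(2\ln y)})$ [13]. For $x=e^{12\ln^2D}$ and $y=D^3$, this is $O(x/D^2)$. Hence one of the $\lfloor x/(2D)\rfloor$ consecutive blocks of length $2D$ contains no such integer. We find such a block $q+1,\dots,q+2D$ by exhaustive search. Necessarily $q\ge D^3$.

For the pair $r,j$, choose a prime $p>D^3$ dividing $q+r+j$. It divides $a_r-a_j=(r-j)(q+r+j)$. For $\ell\ne r,j$, we have $a_r-a_\ell\equiv(r-\ell)(\ell-j)\not\equiv0\pmod p$.

It remains to meet the $2D(D+1)$ conditions $p\nmid L\pm a_r$. Each excludes at most one of the $D^3$ consecutive integers starting at $q^8$, so a suitable $L$ exists among them. ∎

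Let $Q=q^D$, and add the points $a_{D+\ell}=-\ell$ for $1\le\ell\le4D$. The points $a_0,\dots,a_{5D}$ are distinct, and any two differ by at most $2Dq\le q^2$. For $r\le D$ and an integer vector $z$, define

$$w_r(z)=(4D)!\sum_{j\le D,\;j\ne r}\frac{z_j}{a_r-a_j}.$$

For $z\in\mathcal L_r$, we have $|w_r(z)|\le D\,(4D)!\le Q^8$. In the next lemma, we show that integers can cancel the moments of these numbers when the vectors agree, and that a disagreement leaves a definite remainder.

**Lemma 4.** *Let $z^0,\dots,z^D$ have integer entries in $[-2,2]$, and put $y_r=w_r(z^r)$ for $r\le D$.*

*(a) If the $z^r$ form a solution, there are integers $y_{D+1},\dots,y_{5D}\in[-Q^8,Q^8]$ such that*
$$\sum_{r=0}^{5D}y_rP(a_r)=0\quad\text{for every polynomial }P\text{ of degree less than }4D. \tag{3}$$

*(b) If $z^r_j\ne z^j_r$, then $\big|\sum_{\ell=0}^{5D}y_\ell P_{rj}(a_\ell)\big|\ge q^{-2}$ for all integers $y_{D+1},\dots,y_{5D}$.*

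**Proof:** (a) Since the vectors agree,
$$\Lambda(P):=\sum_{r\le D}y_rP(a_r)=(4D)!\sum_{r<j\le D}z^r_j\,\frac{P(a_r)-P(a_j)}{a_r-a_j}.$$
This is an integer whenever $(4D)!P$ has integer coefficients. That is the case for the Lagrange basis $B_1,\dots,B_{4D}$ at the points $-1,\dots,-4D$, whose denominators are $\pm(\ell-1)!(4D-\ell)!$. The integers $y_{D+\ell}=-\Lambda(B_\ell)$ therefore satisfy (3). Since $q\ge D^3$, their absolute values are at most $(D+1)D\,(4D)!\,(2Dq)^{4D}\le q^{8D}$.

(b) Expand the sum using the definition of $w_\ell$. Terms with $\ell>D$ are integers, and terms with $\ell\le D$, $\ell\ne r,j$ vanish. For $\ell\le D$ with $\ell\ne r,j$, the number $P_{rj}(a_r)$ is divisible by $a_r-a_\ell$, and $P_{rj}(a_j)$ is divisible by $a_j-a_\ell$. Also, $P_{rj}(a_j)\equiv P_{rj}(a_r)$ modulo $a_r-a_j$. Up to an integer, the sum is thus
$$\frac{(4D)!\,(z^r_j-z^j_r)\,P_{rj}(a_r)}{a_r-a_j}.$$
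The prime of Lemma 3 divides the denominator and not the numerator. So the sum is at distance at least $1/|a_r-a_j|\ge q^{-2}$ from every integer. ∎

### C. From Moments to Relay Budgets

Set
$$\eta=Q^{-80},\qquad R=Q^{96},\qquad\text{so that}\quad\log R=O(\sqrt n\log^2n). \tag{4}$$

The symbols $\lesssim$, $\gtrsim$ and $O^*(\cdot)$ hide factors $2^{O(D)}$, with absolute constants in the exponent. Every fixed power of $q$ is $O^*(1)$. Since $Q\ge D^{3D}$, every hidden factor is $Q^{o(1)}$.

We describe a budget $u$ by the coordinate $\xi=1/(1+\sqrt u)$. Thus $\sqrt u=v(\xi):=1/\xi-1$ and $u=u(\xi):=v(\xi)^2$. The relays form *clusters* $r=0,\dots,5D$ with centers
$$\xi_r=\frac{L+a_r}{2L},\qquad|\xi_r-\tfrac12|\le q^{-6}.$$
A relay in cluster $r$ with *offset* $y$ has the budget
$$U=u(\xi_r)-2\eta(1-\xi_r)\,y. \tag{5}$$

Let $m_0=1$, and let $m_r=2$ for $r\ge1$. A *block* consists of $N_0=Q^8+2$ files with $\lambda_i=1$, together with $m_rN_0$ relays in each cluster $r$:

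- For $r\le D$, there is one relay labeled $z$ and one labeled $-z$ for each $z\in\mathcal L_r$. The other relays are labeled by the zero vector. The offset of a relay is $w_r$ of its label.
- For $r>D$, there is one relay for each offset $\pm1,\dots,\pm Q^8$, and there are four relays with offset zero.

The relay of cluster $0$ with the all-ones label is called *marked*. The network is the union of $T\ge1$ blocks, and any relay may serve any file. Hence $N=TN_0$ and $K=(10D+1)N$. No hidden factor will depend on $T$.

For the source budget, define
$$\sigma=\sum_rm_r\,u(\xi_r)=O(D),\qquad\hat c(u)=R\sqrt u+\frac u2-1-\sigma.$$
Let $C$ be a multiple of $R^{-3}$ with $0\le C-\sum_k\hat c(U_k)\le2R^{-3}$.

All offsets are at most $Q^8$ in absolute value, so $U_k\in[0.99,1.01]$. As $K\ge Q^8$, each parameter is a rational number of $O(\log K)$ bits, and the network can be built in time polynomial in $K$.

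For a set $G$ of relays and a function $\phi$ of $\xi$, define the *mismatch*
$$M_G(\phi)=\sum_{k\in G}\phi\Big(\frac1{1+\sqrt{U_k}}\Big)-\sum_rm_r\phi(\xi_r).$$
We call $G$ a *group* if it has exactly $m_r$ relays from each cluster $r$. We then write $y_r(G)$ for the sum of its offsets in cluster $r$.

Since $u'(\xi)=-2(1-\xi)/\xi^3$, the budget (5) has coordinate $\xi_r+\eta y\xi_r^3+O(\eta^2y^2)$. Let $\phi$ be analytic on the complex disc $\Omega=\{|\xi-\frac12|\le\frac1{20}\}$, with maximum modulus $\|\phi\|$ there. As $\eta^2Q^{16}=R^{-3/2}$, every group satisfies

$$M_G(\phi)=\eta\sum_ry_r(G)\,\xi_r^3\phi'(\xi_r)+O^*(R^{-3/2}\|\phi\|). \tag{6}$$

## IV. Structure of Nearly Optimal Policies

In this section, we write the total freshness as a fixed upper bound minus nonnegative losses. We then show that the losses can be made small when the formula is satisfiable, and that small losses reveal a solution.

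We assume that every relay uses its whole budget, and that $c_{ki}=0$ whenever $u_{ki}=0$. Any policy can be brought to this form without lowering $F$.

### A. An Exact Expression for the Loss

We compare each file with a reference file served by $m_r$ relays at each center $\xi_r$. Define
$$H_*(t)=\sum_rm_rH\big(\hat c(u(\xi_r)),u(\xi_r),t\big),\qquad W(t)=e^{-t-H_*(t)},\qquad A=\int W\,dt.$$
Lemma 1(b) and (1) give $0\le\sigma t-H_*(t)\lesssim1/R$. Hence
$$e^{-(1+\sigma)t}\le W(t)\le e^{-t},\qquad A(1+\sigma)=1+O^*(1/R). \tag{7}$$

We price the source rate at $\mu=A/R^2$, and set
$$J(c,u)=\int W(t)H(c,u,t)\,dt-\mu c,\qquad J^*(u)=\max_{c\ge0}J(c,u).$$
Let $s_{ki}=u_{ki}/U_k$ be the share of relay $k$ given to file $i$, and let $b(x)=e^{-x}-1+x\ge0$. The losses of a route and of a file are
$$\delta_{ki}=s_{ki}J^*(U_k)-J(c_{ki},u_{ki}),\qquad\Delta_i=\int W\,b(H_i-H_*)\,dt+\sum_k\delta_{ki}.$$

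Substitute $e^{-t-H_i}=W\,[1-(H_i-H_*)+b(H_i-H_*)]$ into (2) and sum over $i$. Since $\sum_is_{ki}=1$, we obtain

$$F=\bar F-\sum_i\Delta_i-\mu\Big(C-\sum_{k,i}c_{ki}\Big), \tag{8}$$

where $\bar F=N(1-A-\int WH_*\,dt)+\sum_kJ^*(U_k)+\mu C$ does not depend on the policy.

For $s_{ki}>0$, put $\gamma_{ki}=c_{ki}/s_{ki}$. Define
$$G_i=\{k:\ s_{ki}>\tfrac12,\ |\gamma_{ki}-\hat c(U_k)|\le1\}.$$
The next lemma shows that a file with small loss holds almost all of each relay in $G_i$ and almost nothing else.

**Lemma 5.** *(a) $J^*(U_k)-J(\hat c(U_k),U_k)\lesssim R^{-5}$. (b) $\delta_{ki}\gtrsim R^{-3}(1-s_{ki})$ for $k\in G_i$, and $\delta_{ki}\gtrsim R^{-3}s_{ki}$ for $k\notin G_i$. In particular, $\delta_{ki}\ge0$.*

**Proof:** We drop the indices. Let $c=\hat c(U)+x$ with $|x|\le1$, and let $\rho=(U/c)e^{-(c-U)t}$. By (1),
$$\partial_cH=\frac{U}{c(c-U)}-\Big(t+\frac1c\Big)\frac{\rho}{1-\rho}.$$
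We integrate against $W$, using $0\le1-W\le(1+\sigma)t$ in the second term. This gives
$$\int W\,\partial_cH\,dt=\frac{AU}{c^2}+\frac{AU^2-2U}{c^3}+O^*(R^{-4})=\frac{AU}{(c+1+\sigma-U/2)^2}+O^*(R^{-4}),$$
where the last step uses (7). The last denominator equals $(R\sqrt U+x)^2$, so
$$\partial_cJ=-\frac{2Ax}{R^3\sqrt U}+O^*(R^{-4}),\qquad J(c,U)-J(\hat c(U),U)=-\frac{Ax^2}{R^3\sqrt U}+O^*(|x|R^{-4}).$$
The derivative is positive at $x=-1$ and negative at $x=1$. Since $J$ is concave in $c$, its maximum lies between these points, and maximizing the last expression gives (a). Concavity also gives
$$J^*(U)-J(\gamma,U)\gtrsim R^{-3}\quad\text{whenever }|\gamma-\hat c(U)|\ge1. \tag{9}$$

For (b), the case $s=0$ is trivial. For $s>0$, Lemma 1(a) gives
$$\delta=s\,[J^*(U)-J(\gamma,U)]+g(s),\qquad g(s)=\int W\,[sH(\gamma,U,t)-H(\gamma,U,st)]\,dt.$$
With $\gamma$ held fixed, $g$ is concave by Lemma 1(b) and vanishes at $0$ and $1$. Thus $g(s)\ge2\min(s,1-s)\,g(\frac12)\ge0$.

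If $|\gamma-\hat c(U)|>1$, then (9) proves the claim. Otherwise, the last term of (1) contributes $O^*(R^{-2})$ to $g(\frac12)$, and so
$$g(\tfrac12)=-\tfrac A2\ln(1-U/\gamma)+O^*(R^{-2})\gtrsim1/R.$$
Hence $\delta\gtrsim\min(s,1-s)/R$, which proves the claim in this case too. ∎

### B. A Solution Gives a Small Loss

**Lemma 6.** *If the formula is satisfiable, then $\bar F-F^*\lesssim NR^{-5}$.*

**Proof:** Take a solution $(z^r)$ and the integers $y_r$ of Lemma 4(a). We partition the relays of each block into $N_0$ groups.

The first group takes the relay labeled $z^r$ from each cluster $r\le D$ and a relay with offset $y_r$ from each cluster $r>D$. It also takes one more relay, with zero label or zero offset respectively, from each cluster $r\ge1$. The second group is the same with all signs reversed. The remaining relays of each cluster $r\ge1$ form pairs with offset sum zero. Each remaining group takes one such pair per cluster and one zero relay of cluster $0$.

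Every group $G$ satisfies (3) with $y_r=y_r(G)$. Since $\xi_r$ is an affine function of $a_r$, equation (3) also holds with $\xi_r$ in place of $a_r$.

Give each file the full budgets of one group, with $c_{ki}=\hat c(U_k)$. Then $\sum_k\delta_{ki}\lesssim R^{-5}$ by Lemma 5(a), and the last term of (8) is at most $2R^{-5}$ in absolute value. It remains to bound $H_i-H_*$.

With $u=u(\xi)$ and $v=v(\xi)$, write
$$H(\hat c(u),u,t)=ut-v/R+E_t(\xi).$$
On $\Omega$ we have $|v-1|\le2/9$. Thus $\hat c=Rv+O(D)$ and $\operatorname{Re}(\hat c-u)\ge R/2$ there. By (1), $E_t$ is analytic on $\Omega$, and
$$\|E_t\|\lesssim R^{-2}+R^{-1}e^{-Rt/2}.$$

We bound the three mismatches in turn.

- By (5) and (3), $M_G(u)=-2\eta\sum_ry_r(G)(1-\xi_r)=0$.
- Since $\xi^3v'(\xi)=-\xi$, equations (6) and (3) give $|M_G(v)|\lesssim R^{-3/2}$.
- Expand $\xi^3E_t'(\xi)$ about $\frac12$. By Cauchy's estimates, its Taylor polynomial of degree $4D-1$ has error $O^*(q^{-24D}\|E_t\|)$ at every $\xi_r$. That polynomial contributes nothing to (6), by (3). Hence $|M_G(E_t)|\lesssim(\eta Q^8Q^{-24}+R^{-3/2})\|E_t\|\lesssim\|E_t\|/R$.

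Together these give
$$|H_i(t)-H_*(t)|\lesssim R^{-5/2}+R^{-2}e^{-Rt/2}.$$
Since $b(x)\le x^2$ for $|x|\le1$ and $W\le e^{-t}$, we get $\int W\,b(H_i-H_*)\,dt\lesssim R^{-5}$. The lemma follows from (8). ∎

### C. A Small Loss Gives a Solution

We now consider an arbitrary policy, which may divide relays among files and mix different blocks. Let $\theta=Q^{14}R^{-5}$. We first locate a file that has a small loss and holds a marked relay.

**Lemma 7.** *Every file satisfies $|G_i|\lesssim1+\Delta_i$. If $\sum_i\Delta_i\lesssim NR^{-5}$, then some file has $\Delta_i\le\theta$ and a marked relay in $G_i$.*

**Proof:** For $k\in G_i$, Lemma 1(a) and (1) give $H(c_{ki},u_{ki},t)\ge t/3-O^*(1/R)$. By (7), it follows that $\int WH_i\,dt\gtrsim|G_i|$. Using $b(x)\ge x-1$ and $e^{-x}(1+x)\le1$, we also have
$$\Delta_i\ge\int WH_i\,dt-\int W(1+H_*)\,dt\ge\int WH_i\,dt-1.$$
This proves the first claim.

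Suppose that the second claim fails. The shares of the marked relays sum to $T$. For file $i$, the marked relays outside $G_i$ contribute $O^*(R^3\Delta_i)$ to this sum by Lemma 5(b), and $R^3\le1/\theta$. If $G_i$ contains marked relays, then $\Delta_i>\theta$, and they contribute at most $|G_i|\lesssim\Delta_i/\theta$. Therefore
$$T\lesssim\sum_i\Delta_i/\theta\lesssim NQ^{-14}\lesssim TQ^{-6},$$
which is a contradiction. ∎

Next, we read a solution from the relays of this file.

**Lemma 8.** *Suppose that $\Delta_i\le\theta$ and that $G_i$ contains a marked relay. Then $G_i=\{k:s_{ki}>\frac12\}$, and the sums $z^r$ of the labels of $G_i$ in the clusters $r=0,\dots,D$ form a solution.*

**Proof:** Write $G=G_i$. Lemma 7 gives $|G|\lesssim1$. Lemma 5(b) gives
$$\sum_{k\in G}(1-s_{ki})+\sum_{k\notin G}s_{ki}\lesssim R^3\theta\le1/R, \tag{10}$$
which proves the first claim. We prove the second in four steps.

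*Step 1: The time scale $1/R$.* Let $X(\tau)=(H_i-H_*)(\tau/R)$. We have $b(x)\ge\frac13\min(x^2,|x|)$, and $W(\tau/R)\ge e^{-\tau/2}$ by (7). Thus $\int e^{-\tau/2}\min(X^2,|X|)\,d\tau\le3R\theta$. Applying the Cauchy–Schwarz inequality on the set where $|X|\le1$, we get
$$\int e^{-\tau/2}|RX(\tau)|\,d\tau\le R\big(\sqrt{6R\theta}+3R\theta\big)\lesssim Q^7/R.$$

By Lemma 1(a), Lemma 1(b) and (10),
$$H_i(t)=\sum_{k\in G}H(\gamma_{ki},U_k,t)+O^*(t/R).$$
Each term of this sum, and each term of $H_*$, has the form $H(c,v^2,t)$ with $v^2\in[0.99,1.01]$ and $c=Rv+O(D)$. For such terms, (1) gives, uniformly in $\tau\ge0$,
$$R\,H(c,v^2,\tau/R)=h_\tau+O^*(1/R),\qquad h_\tau:=v^2\tau-v+ve^{-v\tau}.$$
Viewing $h_\tau$ as a function of $\xi$, we have $RX(\tau)=M_G(h_\tau)+O^*((1+\tau)/R)$. Hence
$$\int e^{-\tau/2}|M_G(h_\tau)|\,d\tau\lesssim Q^7/R=Q^{-89}. \tag{11}$$

*Step 2: Extracting moments.* For $0\le d\le5D$, let $\kappa_d(\tau)=\tau^{d+2}e^{-\tau}/(d+2)!$. The inequality $\tau^j/j!\le2^je^{\tau/2}$ gives $|\kappa_d''(\tau)|\lesssim e^{-\tau/2}$. Integrating by parts twice,
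$$\int\kappa_d''(\tau)\,h_\tau\,d\tau=\int\kappa_d(\tau)\,v^3e^{-v\tau}\,d\tau=\frac{v^3}{(1+v)^{d+3}}=(1-\xi)^3\xi^d.$$
So, for every polynomial $\psi$ of degree at most $5D$ with coefficients $O^*(1)$, (11) implies
$$\big|M_G\big((1-\xi)^3\psi\big)\big|\lesssim Q^{-89}. \tag{12}$$

*Step 3: $G$ is a group.* Let $n_r$ be the number of relays of $G$ in cluster $r$. Apply (12) to
$$\phi(\xi)=(1-\xi)^3\prod_{\ell\le5D,\;\ell\ne r}(\xi-\xi_\ell).$$
Each relay has coordinate within $O(\eta Q^8)=O(Q^{-72})$ of its center, and $|\phi'|\lesssim1$ on $[0,1]$. Hence $|n_r-m_r|\,|\phi(\xi_r)|\lesssim Q^{-72}$. The centers are at least $1/(2L)$ apart, so $|\phi(\xi_r)|\gtrsim(2L)^{-5D}\gtrsim Q^{-40}$. Therefore $n_r=m_r$.

*Step 4: The labels agree.* The vectors $z^r$ now have entries in $[-2,2]$. By linearity, $y_r(G)=w_r(z^r)$ for $r\le D$, and $y_r(G)$ is an integer for $r>D$. Fix distinct $r,j\le D$, and define $\phi$ by
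$$\phi(1)=0,\qquad\phi'(\xi)=(1-\xi)^2\prod_{\ell\le D,\;\ell\ne r,j}(\xi-\xi_\ell).$$
Expanding in powers of $1-\xi$ shows that $\phi$ has the form required in (12), and that $\|\phi\|\lesssim1$. Moreover, $\xi_\ell^3\phi'(\xi_\ell)=(2L)^{-(D+4)}P_{rj}(a_\ell)$ for every $\ell\le5D$. Combining (6) and (12), we find
$$\Big|\sum_{\ell=0}^{5D}y_\ell(G)P_{rj}(a_\ell)\Big|\lesssim\frac{(2L)^{D+4}}{\eta}\,Q^{-89}\lesssim Q^{8+80-89}=Q^{-1}.$$
For large $n$, the left side is thus below $q^{-2}$. Lemma 4(b) gives $z^r_j=z^j_r$.

Finally, the only relay of $G$ in cluster $0$ is marked, so $z^0$ is the all-ones vector. Hence $z^r_0=z^0_r=1$ for $1\le r\le D$. Coordinate $0$ of a label equals $1$ for a list vector, $-1$ for a negated list vector, and $0$ for the zero vector. The two labels of $G$ in cluster $r$ must therefore be a list vector and the zero vector. So $z^r\in\mathcal L_r$. ∎

## V. Limits of Approximate Solutions

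We now combine the lemmas to bound the gap from below.

**Theorem 1.** *Assume ETH. The following statements hold even for networks with $N\le K$, all $\lambda_i=1$, all $U_k\in[0.99,1.01]$, and parameters of $O(\log K)$ bits each.*

*(a) No polynomial-time algorithm has gap at most $K\,2^{-\sqrt{\log K}\,(\log\log K)^3}$ for all large $K$.*

*(b) For any fixed $\alpha>0$, no algorithm with gap $O(K^{1-\alpha})$ runs in time $K^{o(\log K/(\log\log K)^4)}$.*

**Proof:** We first show that, for any $T$, a policy with
$$F\ge F^*-KR^{-5} \tag{13}$$
lets us decide the formula. Bring the policy to the form assumed in Section IV. For each file, add the labels of the relays with $u_{ki}>U_k/2$ in each cluster $r\le D$. Accept if these sums form a solution for some file. This takes time polynomial in $K$ and in the length of the policy.

If the formula is unsatisfiable, we reject by Lemma 2. If it is satisfiable, then (8), Lemma 6 and $K\lesssim N$ give $\sum_i\Delta_i\le\bar F-F\lesssim NR^{-5}$. We then accept by Lemmas 7 and 8.

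For (a), take $T=2^{\lceil n/\log n\rceil}$. Then $\log K=\Theta(n/\log n)$, so by (4),
$$\sqrt{\log K}\,(\log\log K)^3=\Theta(\sqrt n\log^{5/2}n)>5\log R.$$
The output of the algorithm satisfies (13). The total time is polynomial in $K$, which is $2^{o(n)}$. This contradicts ETH.

For (b), take $T=R^{\lceil6/\alpha\rceil}$. Then $K^{-\alpha}\le R^{-6}$, so the output again satisfies (13). Now $\sqrt n\le\log K=O(\sqrt n\log^2n)$, and hence $\log^2K/(\log\log K)^4=O(n)$. The total time is again $2^{o(n)}$. ∎

The upper bound in [1] starts from an exact optimum of the nonconvex pooled problem. For completeness, we check that the pooling idea of [1], with standard rounding, gives a linear gap in polynomial time.

**Lemma 9.** *There is a polynomial-time algorithm with gap at most $K+3$ on all networks.*

**Proof:** Merging routes does not lower freshness [1, Lemma 4]. So $F^*$ is at most the maximum of
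$$\sum_i\frac{c_i}{\lambda_i+c_i}\cdot\frac{u_i}{\lambda_i+u_i}\qquad\text{subject to}\quad\sum_ic_i\le C,\quad\sum_iu_i\le\sum_kU_k.$$
Rounding both factors down to multiples of $1/N$ loses at most $2$ in total, and leaves $N^2$ options per file.

Solve the linear program in which each file takes a convex combination of its options. It has $N+2$ constraints besides nonnegativity, so at an optimal vertex at most two files mix options. Drop these two files. Lay the remaining rates $u_i$ end to end along the concatenated relay budgets, and drop the at most $K-1$ files that cross a boundary. Every other file is served on a single route. Each dropped file costs at most $1$. ∎

Thus, under ETH, the smallest exponent $\beta$ for which a gap of $O(K^\beta)$ is attainable in polynomial time is $\beta=1$, the exponent in [1]. Theorem 1 does not exclude a smaller constant, a polynomial-time gap such as $K/\log K$, or a small gap in quasi-polynomial time. It is a worst-case statement about very large networks, and is consistent with the small loss observed in [1] for $K=5$.
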